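\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage[boxed,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\Swap}{\mathtt{swap}}
\newcommand{\TAS}{\mathtt{TAS}}
\newcommand{\Apply}{\mathtt{apply}}
\newcommand{\Find}{\mathtt{find}}
\newcommand{\Prev}{\mathtt{previous}}
\DeclareMathOperator{\leaf}{leaf}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\state}{state}

\SetKwFor{Procedure}{procedure}{}{end}
\DontPrintSemicolon

\title{A one-bit object outside Common2, and a dichotomy\\
for finite interfering objects with swap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A single bit that supports test-and-set, test-and-reset, and
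test-and-flip has consensus number $2$. We show that it is not in
Common2: even for three processes, it has no deterministic wait-free
linearizable implementation from registers and two-process consensus.
The same is true of a word that supports both swap and fetch-and-add.

More generally, we classify the finite read-modify-write objects that
support swap and are interfering, meaning that any two operations
commute or one overwrites the other. If no operation can change the
contents to two different values, then the object has an implementation
from unbounded arrays of test-and-set bits and max registers whose step
complexity depends only on the object. This includes $k$-valued swap
for every fixed $k$, answering a question of Aspnes. Otherwise the
object is not in Common2. In both cases it has a lock-free
implementation from registers and test-and-set bits.
\end{abstract}

\section{Introduction}
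\label{section-introduction}

A read-modify-write object holds a value $q$ and supports a set of
operations, each given by a function $f$, that atomically replace $q$
by $f(q)$ and return $q$. On a single bit there are four such
operations: read, test-and-set, test-and-reset, and test-and-flip. The
middle two make up a one-bit $\Swap$ object.
Aspnes~\cite{Aspnes2012} implemented this object in three steps from
test-and-set bits and a max register, and asked whether three-valued
$\Swap$ also has a very efficient implementation. We consider two ways
of enlarging his object. If we add any fixed number of values, the
cost remains constant. If we add test-and-flip, there is no
deterministic wait-free implementation at any cost.

The second result concerns a gap between two classical theorems. Call
a read-modify-write object \concept{interfering} if any two of its
functions commute or one overwrites the other.
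Herlihy~\cite{Herlihy1991} showed that such objects have consensus
number at most $2$. Afek, Weisberger, and Weisman~\cite{AfekWW1993}
showed that if the functions \emph{all} commute, or \emph{all}
overwrite each other, then the object has a wait-free implementation
from two-process consensus for any number of processes. The class of
objects with such implementations is called \concept{Common2}. It
contains fetch-and-add and $\Swap$, as well as
stacks~\cite{AfekGM2006} and, by a recent result,
queues~\cite{DhulipalaKZ2026}. It is tempting to think that it contains
every interfering object, and a standard textbook uses the name Common2
for the commute-or-overwrite condition itself~\cite{HerlihyS2008}.

Not every deterministic object with consensus number $2$ is in Common2.
Afek, Ellen, and Gafni~\cite{AfekEG2016} designed objects with consensus
number $2$ that solve set agreement problems beyond the reach of
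two-process consensus, and Chan, Hadzilacos, and Toueg~\cite{ChanHT2018}
gave further separations within a level of the consensus hierarchy.
These objects were built for the purpose. As far as we know, no
example made from ordinary machine instructions was known.

Say that $f$ is a \concept{conditional swap} if there is a value $c$
such that $f(q)\in\{q,c\}$ for every $q$. Read, $\Swap(c)$, and
fetch-and-max with a fixed argument are conditional swaps; flip and
increment are not. We prove in Section~\ref{section-impossibility}
that an object that supports $\Swap$ together with any function that is
not a conditional swap is outside Common2, and that three processes are
enough to show this. The smallest example has two states, and its
operations are the locked \texttt{BTS}, \texttt{BTR}, and \texttt{BTC}
instructions of the x86. Another consequence is that no collection of
$\Swap$ objects and fetch-and-add objects can implement a single word
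that supports both operations.

For finite interfering objects with $\Swap$, this is the only
obstruction. If such an object has $r$ operations, all conditional
swaps, then we implement it from test-and-set bits and max registers in
$O(r\cdot r!)$ steps per operation
(Sections~\ref{section-implementation}
and~\ref{section-linearizability}). The bound is useful only for small
objects, but it does not depend on the number of processes or the
length of the execution. Bounds of this kind were known for one-bit
$\Swap$~\cite{Aspnes2012} and for a readable, resettable
test-and-set~\cite{AttiyaCE2024}.

Finally, we show in Section~\ref{section-lock-freedom} that every
interfering object with countably many operations, with or without
$\Swap$, has a \emph{lock-free} implementation from registers and
test-and-set bits. It follows that these objects solve no decision
task that test-and-set cannot. So the separation for our one-bit
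object, unlike that of~\cite{AfekEG2016}, cannot be obtained from set
agreement or from any other task.

The proofs use several earlier ideas. The impossibility proof begins
with the bivalence argument of Fischer, Lynch, and
Paterson~\cite{FischerLP1985}, applied to the response of one
distinguished process (compare~\cite{ImbsRT2010}). The other processes
never decide anything, so we finish with a conservation law that lets
one of them detect the response. The wait-free algorithm nests the
rounds of~\cite{Aspnes2012} inside each other. From the $\Swap$
algorithm of Afek, Morrison, and Wertheim~\cite{AfekMW2011} it takes the
ideas of leaving room for infinitely many operations ahead of a slow
one, and of finding a predecessor by closing unused positions with
test-and-set. The lock-free algorithm adapts the dominance relation of
Aspnes and Herlihy~\cite{AspnesH1990} to operations that return the old
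value.

\section{Model}
\label{section-model}

A finite set of deterministic, asynchronous processes communicate by
applying atomic operations to base objects, of which there may be
infinitely many. An implementation is
\concept{linearizable}~\cite{HerlihyW1990} if, in every finite
execution, the completed operations and some of the pending ones can be
arranged in a legal sequence that preserves the order of non-overlapping
operations. It is \concept{wait-free} if no operation takes infinitely
many steps, and \concept{lock-free} if infinitely many operations
complete in every infinite execution.

A \concept{test-and-set bit} returns $0$ to the first $\TAS$ operation
applied to it, which \concept{wins} the bit, and $1$ to all others. A
\concept{max register} holds a natural number, initially $0$, and
ignores any write that would decrease it. Max registers have wait-free
implementations from read-write registers~\cite{AspnesAC2012}. An
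object is in Common2 if, for every number of processes, it has a
wait-free linearizable implementation from registers and test-and-set
bits. Using two-process consensus in place of test-and-set gives the
same class~\cite{AfekWW1993}.

A read-modify-write object is specified by a set $Q$ of values, an
initial value $q_0$, and a nonempty set $F$ of functions from $Q$ to
$Q$. An instruction that takes an argument contributes one function for
each argument. The object is \concept{finite} if $Q$ is, and it
\concept{supports swap} if $F$ contains every constant function. We say
that $g$ \concept{overwrites} $f$ if $g\circ f=g$. This relation is
transitive. The object is interfering if all $f,g\in F$ satisfy
\[
  f\circ g=g\circ f,\qquad f\circ g=f,\qquad\text{or}\qquad g\circ f=g.
\]
(Herlihy's theorem also allows the alternative that holds to depend on
the value. Our definition does not.)

For each conditional swap $f$ we fix a \concept{target} $c_f$ such that
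$f(q)\in\{q,c_f\}$ for all $q$, and we let $D_f=f^{-1}(c_f)$. Then
$c_f\in D_f$, and $f$ fixes every value outside $D_f$.

\section{Implementation}
\label{section-implementation}

The algorithm needs somewhat less than interference. Call a set $F$ of
conditional swaps \concept{nested} if, for all $f,g\in F$,
\[
  D_f\cap D_g\ne\emptyset \ \text{ and }\ c_g\notin D_f
  \quad\Longrightarrow\quad D_f\subseteq D_g .
\]

\begin{lemma}
\label{lemma-nested}
An interfering set of conditional swaps is nested.
\end{lemma}
\begin{proof}
Suppose that $s\in D_f\cap D_g$ and $c_g\notin D_f$. Then
$f(g(s))=c_g\ne c_f=f(s)$, so $f$ does not overwrite $g$. Let
$t\in D_f$, so that $f(t)=f(s)$. If $g$ overwrites $f$, then
$g(t)=g(f(t))=g(f(s))=g(s)=c_g$. If $f$ and $g$ commute, then
$f(g(t))=g(f(t))=g(f(s))=f(g(s))=c_g$, and since $c_g\ne c_f$ this again
gives $g(t)=c_g$.
\end{proof}

Fix a nested set $F$ of $r$ conditional swaps. Write $f<g$ if
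$D_f\subseteq D_g$ and $c_g\notin D_f$. This is a strict partial order,
and $f<g$ implies $f(c_g)=c_g$.

The base objects are arranged in a tree of depth $r$. Its nodes are the
sequences of at most $r$ natural numbers; the root is the empty sequence
$\varepsilon$, and the children of an internal node $\alpha$ are
$\alpha0,\alpha1,\dots$. We identify a leaf with its path from the
root. Each node $x$ other than the root has a label $\lambda(x)\in F$,
defined together with a set $F_x$ of unused labels. Let
$F_\varepsilon=F$. Label the children of $\alpha$ by cycling through
the maximal elements of $(F_\alpha,<)$, and let
$F_{\alpha j}=F_\alpha\setminus\{\lambda(\alpha j)\}$. We abbreviate
$c_{\lambda(x)}$ as $c_x$. The labeling has two properties.
\begin{enumerate}
\item[(L1)] Each $f\in F$ occurs exactly once on each path from the root
to a leaf. If $y$ is below $x$, then $\lambda(x)<\lambda(y)$ does not
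hold.
\item[(L2)] If $f\in F_\alpha$, then any $|F_\alpha|$ consecutive
children of $\alpha$ include a node $y$ with $f(c_y)=c_y$.
\end{enumerate}
The second holds because some maximal element $g$ of $F_\alpha$ has
$f=g$ or $f<g$.

Each internal node $\alpha$ has a max register $M[\alpha]$, and each
node $x\ne\varepsilon$ has a test-and-set bit $T[x]$. To
\concept{publish} the node $\alpha j$ is to write $j+1$ to $M[\alpha]$.
At any time, $\leaf(\alpha)$ is the leaf obtained by starting at
$\alpha$ and repeatedly passing from a node $\beta$ to its child
numbered $M[\beta]$. We call $\leaf(\varepsilon)$ the
\concept{current path}. Each leaf represents a value, given by
\[
  \val(0\cdots0)=q_0,\qquad
  \val\bigl(\alpha\,(j+1)\,0\cdots0\bigr)=c_{\alpha j},
\]
where the final string of zeros may be empty.

Algorithm~\ref{alg-tree} gives the code. An operation tries to win the
node on the current path that carries its label. If it succeeds, it
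publishes the node and looks below it for its predecessor. If it fails,
it looks for evidence that the object has recently held a value on which
it would have no effect, and tries again if there is none. For
three-valued $\Swap$, the children of the root have targets
$0,1,2,0,1,2,\dots$. While the child on the current path has target
$2$, its own children let $\Swap(0)$ and $\Swap(1)$ alternate as
in~\cite{Aspnes2012}, for any number of rounds, without disturbing a
slow $\Swap(2)$.

\begin{algorithm}[t]
\Procedure{$\Apply(f)$}{
  $\pi\leftarrow\Find(\varepsilon)$\;
  \While{\textbf{true}}{
    \If{$f(\val(\pi))=\val(\pi)$}{
      \Return $\val(\pi)$\label{line-trivial}\;
    }
    $x\leftarrow$ the node of $\pi$ with label $f$\;
    \If{$\TAS(T[x])=0$\label{line-claim}}{
      publish $x$ and \Return $\Prev(x)$\label{line-owner}\;
    }
    $\pi'\leftarrow\Find(\varepsilon)$\;
    \If{$x$ is on $\pi'$}{
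      publish $x$ and \Return $c_f$\label{line-follow}\;
    }
    let $\alpha i$ and $\alpha j$ be the first nodes where $\pi$ and $\pi'$ differ\;
    \If{$f(c_{\alpha k})=c_{\alpha k}$ for some $k$ with $i\le k<j$\label{line-test}}{
      \Return $c_{\alpha k}$\label{line-passed}\;
    }
    $\pi\leftarrow\pi'$\;
  }
}
\Procedure{$\Find(\alpha)$}{
  \lIf{$\alpha$ is a leaf}{\Return $\alpha$}
  $j\leftarrow M[\alpha]$\;
  $\rho\leftarrow\Find(\alpha j)$\;
  \lIf{$M[\alpha]=j$}{\Return $\rho$}
  \Return the leaf $\alpha\,(j+1)\,0\cdots0$\;
}
\Procedure{$\Prev(x)$}{
  $\rho\leftarrow\Find(x)$\;
  \For{each node $y$ of $\rho$ strictly below $x$, from the top down}{
    \lIf{$\TAS(T[y])=1$}{\Return $c_y$}
  }
  \Return $\val(\rho)$\;
}
\caption{Applying an operation from a nested set of conditional swaps}
\label{alg-tree}
\end{algorithm}

Say that a node has been \concept{reached} if it is or has been on the
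current path.

\begin{lemma}
\label{lemma-find}
Only reached nodes are published, and each max register increases by
one at a time. Each call $\Find(\alpha)$ returns the value that
$\leaf(\alpha)$ had at some time during the call.
\end{lemma}
\begin{proof}
We use induction on the length of the execution. A published node lies
on a path returned by an earlier call $\Find(\varepsilon)$, so it has
been reached. Thus $j+1$ is written to $M[\alpha]$ only after
$M[\alpha]$ has held $j$. For the same reason, at the moment when
$M[\alpha]$ becomes $j+1$, all max registers in the subtree of
$\alpha(j+1)$ still hold $0$.

Now consider $\Find(\alpha)$, by induction on the height of $\alpha$.
There is nothing to prove for a leaf. If both reads of $M[\alpha]$
return $j$, then $\leaf(\alpha)=\leaf(\alpha j)$ throughout the recursive
call. Otherwise $M[\alpha]$ goes from $j$ to $j+1$ between the two
reads, and just after this step $\leaf(\alpha)=\alpha(j+1)0\cdots0$.
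\end{proof}

Call a step that changes the current path a \concept{move}. By
Lemma~\ref{lemma-find}, a move publishes a node $z=\alpha j$ of the
current path and replaces the path by $\alpha(j+1)0\cdots0$, whose value
is $c_z$. We say that the move \concept{retires} $z$ and the nodes
below $z$ on the old path. A retired node never returns to the current
path. Every published node is retired no later than its first
publication.

\begin{lemma}
\label{lemma-steps}
Each call $\Apply(f)$ takes $O(r\cdot r!)$ steps.
\end{lemma}
\begin{proof}
Calls to $\Find$ and $\Prev$ take $O(r)$ steps, so it is enough to bound
the number of iterations by $r!$. Let $\pi_1,\dots,\pi_m$ be the values
of $\pi$ at the start of the first $m$ iterations, and let $x_t$ be the
node of $\pi_t$ with label $f$. These paths were current in the order
listed, and $x_t$ is not on $\pi_{t+1}$. Hence the nodes $x_t$ are
distinct. By (L1), none is an ancestor of another.

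Let $\alpha$ be a proper ancestor of some $x_t$, so that
$f\in F_\alpha$. The paths $\pi_t$ that contain $\alpha$ are
consecutive. Suppose that the first contains $\alpha i$ and the last
contains $\alpha j$. Every child $\alpha k$ with $i\le k<j$ has failed
the test in Line~\ref{line-test}, so $j-i<|F_\alpha|$ by (L2). The paths
therefore use at most $|F_\alpha|$ children of $\alpha$. So
$x_1,\dots,x_m$ are the leaves of a tree in which a node at depth $d$
has at most $r-d$ children, and $m\le r!$.
\end{proof}

\section{Linearizability}
\label{section-linearizability}

We will linearize each operation that wins a node at the move that
retires this node. All other operations will be placed at points where
they have no effect.

Fix a finite execution. A node $x$ is \concept{claimed} if, at any time
in the execution, an operation wins $T[x]$ in Line~\ref{line-claim}. This
operation is the \concept{owner} of $x$. An operation owns at most one
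node, and only reached nodes are claimed.

\begin{lemma}
\label{lemma-published}
Every published node is claimed.
\end{lemma}
\begin{proof}
This is immediate for Line~\ref{line-owner}. Suppose that an operation
publishes $x$ in Line~\ref{line-follow}. Then $x$ was on the current
path both before and after the operation lost $T[x]$, and so also at
that step. A call to $\Prev$ accesses $T[x]$ only after a proper
ancestor of $x$ has been published, and from then on $x$ cannot be on
the current path. So $T[x]$ was won in Line~\ref{line-claim}.
\end{proof}

Order the nodes that are both claimed and retired by the moves that
retire them, putting deeper nodes first within a move. For such a node
$x$, let $p(x)=c_y$ if $y$ comes immediately before $x$, and let
$p(x)=q_0$ if $x$ comes first. By Lemma~\ref{lemma-published}, the node
published by a move appears in this order, and it is the last one for
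that move. Therefore:
\begin{enumerate}
\item[($*$)] At all times, the value of the current path is $c_y$, where
$y$ is the last node in the order that has been retired so far, or $q_0$
if there is none.
\end{enumerate}

\begin{lemma}
\label{lemma-previous}
If $\Prev(x)$ returns, it returns $p(x)$.
\end{lemma}
\begin{proof}
Let $\pi_0$ be the current path just before $x$ is retired. If there is
a claimed node below $x$ on $\pi_0$, then $p(x)=c_y$ for the highest
such node $y$. Otherwise $p(x)=\val(\pi_0)$, by ($*$).

We first determine the possible values of $\rho$. Just after $x$ is
retired we have $\leaf(x)=\pi_0$, and no new descendant of $x$ is reached
afterwards. We claim that from then on $\leaf(x)$ is either $\pi_0$ or
$\alpha(j+1)0\cdots0$, where $w=\alpha j$ is a claimed node below $x$ on
$\pi_0$. In the second case, the nodes of this path below $\alpha$ are
never reached, because $M[\alpha]$ was still $j$ when $x$ was retired.
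A step that changes $\leaf(x)$ publishes a node of $\leaf(x)$ below $x$.
This node is reached and claimed, so it lies on $\pi_0$, and the claim
is preserved. By Lemma~\ref{lemma-find}, $\rho$ has one of these two
forms.

Next, when the call tests $T[y]$, it gets $1$ exactly if $y$ is claimed.
If it gets $0$, then it has won the bit and $y$ is never claimed.
Suppose that it gets $1$ and $y$ is not claimed. Then $T[y]$ was won by
a call $\Prev(x')$ for another claimed ancestor $x'$ of $y$. The node
$x'$ is not between $x$ and $y$, since our call has won the bits of all
those nodes. So $x'$ is above $x$. But then $\Prev(x')$ won $T[x]$
before testing $T[y]$, which is impossible because $x$ is claimed.

The call thus returns $c_y$ for the highest claimed node $y$ below $x$
on $\rho$, or $\val(\rho)$ if there is none. If $\rho=\pi_0$, this is
$p(x)$. Otherwise $\rho$ agrees with $\pi_0$ above $w$, its remaining
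nodes are unclaimed, and $\val(\rho)=c_w$. Since $w$ is claimed, the
result is again $p(x)$.
\end{proof}

\begin{lemma}
\label{lemma-enabled}
If $x$ is claimed and retired, then $p(x)\in D_{\lambda(x)}$.
\end{lemma}
\begin{proof}
We use induction along the order. Let $f=\lambda(x)$, let $\pi$ be the
path from which the owner chose $x$, and consider a time at which $\pi$
was current. The owner did not return in Line~\ref{line-trivial}, so
$\val(\pi)\in D_f$.

Let $y_1,\dots,y_m=x$ be the nodes of the order that are retired after
this time, up to and including $x$. By ($*$), $p(y_1)=\val(\pi)\in D_f$.
For $i<m$, the node $y_i$ is below $x$, since $x$ remains on the current
path until it is retired. Suppose that $p(y_i)\in D_f$, and let
$g=\lambda(y_i)$. By induction $p(y_i)\in D_g$, so $D_f$ and $D_g$
intersect. If $c_g\notin D_f$, then $f<g$ because $F$ is nested, and
this contradicts (L1). Hence $p(y_{i+1})=c_g\in D_f$. Repeating this
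gives $p(x)\in D_f$.
\end{proof}

\begin{theorem}
\label{theorem-upper}
If the operations of a read-modify-write object form a nested set of $r$
conditional swaps, then Algorithm~\ref{alg-tree} is a wait-free
linearizable implementation of it, for any number of processes, with
$O(r\cdot r!)$ steps per operation.
\end{theorem}
\begin{proof}
The step bound is Lemma~\ref{lemma-steps}. Linearize the owner of each
retired node $x$ at the move that retires $x$, following the order
above. This move comes after the owner is invoked, because $x$ is on
the current path at some time during the operation. It comes before the
owner returns, because the owner first publishes $x$. Owners of nodes
that are never retired have not returned, and we omit them.

Lemma~\ref{lemma-enabled} shows that $\lambda(x)$ maps $p(x)$ to $c_x$.
With Lemma~\ref{lemma-previous}, this makes the owners a legal sequential
execution. By ($*$), its value between moves is the value of the current
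path.

Any other completed call $\Apply(f)$ returns a value $q$ with $f(q)=q$.
It can be inserted at any point of its interval at which the value is
$q$. There is such a point in each case.
\begin{itemize}
\item For Line~\ref{line-trivial}, take the time during $\Find$ at which
$\pi$ was current.
\item For Line~\ref{line-follow}, the node $x$ is claimed and is retired
during the call. Take the point immediately after its owner.
\item For Line~\ref{line-passed}, the node $\alpha$ stays on the current
path while $M[\alpha]$ rises from $i$ to $j$. The increase from $k$ to
$k+1$ is therefore a move, and just after it the value is
$c_{\alpha k}$. \qedhere
\end{itemize}
\end{proof}

In particular, $k$-valued $\Swap$ takes $O(k\cdot k!)$ steps. The theorem
also covers $\Swap$, fetch-and-max, and fetch-and-min together on a
finite totally ordered set. Here the sets $D_f$ are $Q$, the sets
$\{q:q\le a\}$ with target $a$, and the sets $\{q:q\ge b\}$ with target
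$b$. These are nested: if sets of the last two kinds intersect, then
each contains the target of the other.

\section{Impossibility}
\label{section-impossibility}

We now show that $\Swap$ cannot be combined with anything other than a
conditional swap. The proof allows more base objects than registers and
test-and-set bits. Call a deterministic base object
\concept{admissible} if at least one of the following holds:
\begin{enumerate}
\item[(i)] Only two fixed processes may access it.
\item[(ii)] From any state, and for any operations $a$ and $h$, the state
produced by $h$ followed by $a$ is also produced either by $a$ alone or
by $a$ followed by $h$.
\end{enumerate}
Condition (ii) says nothing about responses. It holds for registers, for
max registers, and for test-and-set, $\Swap$, and fetch-and-add objects,
even if they can also be read.

\begin{theorem}
\label{theorem-lower}
Suppose that a read-modify-write object, finite or not, has operations
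$\Swap(u)$, $\Swap(v)$, and $f$, where
\[
  f(u)\ne u,\qquad f(v)\ne v,\qquad f(u)\ne f(v).
\]
Then it has no deterministic wait-free linearizable implementation for
three processes from admissible base objects.
\end{theorem}
\begin{proof}
Suppose that there is one. Let process $A$ apply $f$ once, and let each
of the processes $B$ and $C$ run
$\Swap(u),\Swap(v),\Swap(u),\Swap(v),\dots$ forever. We treat invocations
and responses as steps that do not access shared memory, and we call
their sequence the history of an execution. All of our executions begin
with $B$ completing its first $\Swap$ alone, so $A$ can return only $u$
or $v$.

The proof has two parts. In the first we find two configurations that
force different responses on $A$ but look the same to one of $B$ and
$C$. In the second we show that this process can tell them apart.

For the first part, call a configuration \concept{$x$-valent} if $x$ is
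the only response that $A$ has given or can give in any extension, and
\concept{bivalent} if both responses are possible. We write $X\gamma$
for the configuration obtained from $X$ by running the schedule
$\gamma$. The configuration after the first $\Swap$ is bivalent: if $A$
runs alone it returns $u$, and if $B$ first completes $\Swap(v)$ it
returns $v$.

There is a bivalent configuration $X_0$ such that $X_0\gamma A$ is not
bivalent for any finite schedule $\gamma$ of $B$ and $C$. Otherwise we
could pass from one bivalent configuration to another forever, giving
$A$ a step each time, and $A$ would never return. Say that $X_0A$ is
$x$-valent, and let $x'$ be the other response. Some extension of $X_0$
makes $A$ return $x'$. Stopping it after the first step of $A$ gives a
schedule $\gamma$ of $B$ and $C$ for which $X_0\gamma A$ is $x'$-valent.
By comparing successive prefixes of $\gamma$, we obtain a configuration
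$X$ and a process $H\in\{B,C\}$ such that
\[
  XA \text{ is $x$-valent}\qquad\text{and}\qquad XHA \text{ is $x'$-valent}.
\]
Let $P$ be the third process. The next steps of $A$ and $H$ in $X$ must
access the same base object, since otherwise $XAH=XHA$. If this object
satisfies (i), then $P$ never accesses it. If it satisfies (ii), then
its state in $XHA$ is the same as its state in $XA$ or in $XAH$, both of
which are $x$-valent. In either case we have a $u$-valent configuration
$W_u$ and a $v$-valent configuration $W_v$ from which $P$ has exactly the
same solo execution. They are reached with the same history, in which
the operation of $A$ is pending.

For the second part, note that $H$ has at most one pending $\Swap$ in
this history. Everything that we use from here on is symmetric in $u$
and $v$, so we may assume that its argument is $u$ if it exists. Let
$\sigma_1,\sigma_2,\dots$ be the operations that $P$ invokes during its
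solo execution, and let $d_i$ be the argument of $\sigma_i$.

Write $[q]$ for the unit vector in $\mathbb{Z}^Q$ with a $1$ in position
$q$. Define the \concept{effect} of an operation that finds the value
$q$ and leaves the value $q'$ to be $[q']-[q]$. In a sequential
execution that ends with value $d$, the effects sum to $[d]-[q_0]$. The
effect of a completed $\Swap$ can be read from the history. So the vector
\[
  \Delta_i=[d_i]-[q_0]-\sum_{\sigma}\text{effect}(\sigma),
\]
where the sum is over all swaps completed up to and including
$\sigma_i$, is the same whether $P$ runs from $W_u$ or from $W_v$.

Suppose that we stop $P$ after $\sigma_i$ and let $A$ finish alone. In
any linearization, $\sigma_i$ is the last of the completed swaps, because
the others finished before it began. The only other operations are that
of $A$ and the pending $\Swap$ of $H$. Therefore \emph{$\Delta_i$ is the
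total effect of those of these two operations that are linearized before
$\sigma_i$.}

If $\sigma_{i+1}$ returns $d_i$, then $\Delta_{i+1}=\Delta_i$. If it does
not, then one of the same two operations must be linearized between
$\sigma_i$ and $\sigma_{i+1}$, and this can happen for at most two values
of $i$. So we can choose $i$ with $\Delta_i=\Delta_{i+1}$. Call this
vector $\Delta$. One of $\sigma_i$ and $\sigma_{i+1}$ is a $\Swap(u)$,
which we call $\sigma^u$, and the other is a $\Swap(v)$, which we call
$\sigma^v$. We compute $\Delta$ in two ways.

Start from $W_v$, stop $P$ after $\sigma^u$, and let $A$ finish. Since
$A$ returns $v$, it is linearized before $\sigma^u$: otherwise it would
immediately follow $\sigma^u$ or the $\Swap$ of $H$, and would return
$u$. Hence
\[
  \Delta=[f(v)]-[v]+[u]-[y]
\]
for some value $y$, where we take $y=u$ if no pending $\Swap$ of $H$ is
linearized before $\sigma^u$. Because $v\notin\{f(v),u\}$, the entry of
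$\Delta$ at $v$ is negative, so $\Delta\ne0$. Because
$f(u)\notin\{f(v),u\}$, the entry of $\Delta$ at $f(u)$ is at most $0$.

Now start from $W_u$, stop $P$ after $\sigma^v$, and let $A$ finish. This
time $A$ returns $u$. There are two cases.
\begin{itemize}
\item If $A$ is linearized after $\sigma^v$, then the $\Swap$ of $H$ must
come between them. Neither precedes $\sigma^v$, so $\Delta=0$.
\item If $A$ is linearized before $\sigma^v$, then for some value $y'$,
\[
  \Delta=[f(u)]-[u]+[u]-[y']=[f(u)]-[y'].
\]
So either $\Delta=0$ or the entry of $\Delta$ at $f(u)$ is $1$.
\end{itemize}
Both cases contradict the first computation.
\end{proof}

Allowing other objects of Common2, such as stacks and queues, does not
help, since each can be replaced by its implementation from registers
and test-and-set bits.

With $u=0$ and $v=1$, the theorem applies to a bit with test-and-set,
test-and-reset, and test-and-flip, and to a word with $\Swap$ and either
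fetch-and-increment or fetch-and-xor. On words of at least two bits it
also applies to $\Swap$ with fetch-and-or (let $f$ set the low bit, and
take $u=0$ and $v=2$), and symmetrically to $\Swap$ with fetch-and-and.
All of these objects are interfering, so all have consensus number $2$.

Putting the two bounds together gives the classification.

\begin{theorem}
\label{theorem-dichotomy}
Let $O$ be a finite interfering read-modify-write object that supports
swap. If every operation of $O$ is a conditional swap, then $O$ is in
Common2, and it has a wait-free linearizable implementation from
test-and-set bits and max registers whose step complexity depends only
on $O$. Otherwise $O$ has no deterministic wait-free linearizable
implementation from objects in Common2, even for three processes.
\end{theorem}
\begin{proof}
The first case follows from Lemma~\ref{lemma-nested} and
Theorem~\ref{theorem-upper}. A function that is not a conditional swap
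moves two values $u$ and $v$ to different values, so the second case
follows from Theorem~\ref{theorem-lower}.
\end{proof}

Since constant functions overwrite everything, the interference
hypothesis is automatic when we add to $\Swap$ a single function, or any
set of functions that commute with each other.

\section{Lock-freedom}
\label{section-lock-freedom}

The proof of Theorem~\ref{theorem-lower} depends on the requirement that
$A$ finish while other operations keep arriving. We show that for
interfering objects nothing else stands in the way.

Fix an interfering object with countably many operations. The
implementation keeps a shared set $S$, initially empty, that can be read
and that supports inserting a new element while returning the previous
contents. An \concept{attempt} is a triple $x=(i_x,f_x,V_x)$ consisting
of a unique integer identifier, a function in $F$, and a finite set of
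earlier attempts. There are countably many possible attempts and each is
inserted at most once, so we can assign each one a bit position in an
unbounded fetch-and-add object. This gives a wait-free implementation of
$S$ from registers and test-and-set bits~\cite{AfekWW1993}.

\begin{algorithm}[ht]
\Procedure{$\Apply(f)$}{
  \While{\textbf{true}}{
    $V\leftarrow S$\;
    $x\leftarrow(\text{a new identifier},f,V)$\;
    insert $x$ into $S$, obtaining the previous contents $U$\;
    \lIf{$x$ is live in $U\cup\{x\}$}{\Return $\state(U)$}
  }
}
\caption{A lock-free implementation of an interfering object}
\label{alg-lock-free}
\end{algorithm}

Algorithm~\ref{alg-lock-free} uses the following definitions. An attempt
$y$ \concept{precedes} $x$ if $y\in V_x$. This is a strict partial order
consistent with the order of insertion, and we call incomparable attempts
\concept{concurrent}. An attempt $y$ \concept{beats} $x$ if they are
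concurrent, $f_x$ and $f_y$ do not commute, $f_y$ overwrites $f_x$, and
either $f_x$ does not overwrite $f_y$ or $i_y>i_x$. This relation is
acyclic: by transitivity, the functions on a cycle would all overwrite
each other, and the identifiers would then increase all the way around.
So we can define an attempt to be \concept{live} in a finite set $U$ if
it belongs to $U$ and is not beaten by any attempt that is live in $U$.

If two concurrent attempts do not commute, then one beats the other.
Hence concurrent live attempts commute. Let $\state(U)$ be the result of
applying the live attempts of $U$ to $q_0$, in any order consistent with
precedence. The choice does not matter, because any two such orders
differ by exchanges of adjacent concurrent attempts.

\begin{lemma}
\label{lemma-delete}
Let $f\in F$, let $w$ be a composition of functions from $F$, and obtain
$w'$ from $w$ by deleting every factor that $f$ overwrites. Then
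$f\circ w=f\circ w'$.
\end{lemma}
\begin{proof}
Among the factors that $f$ overwrites, let $g$ be the one applied last.
By transitivity, $g$ overwrites none of the factors of $w$ applied after
it. Each of these therefore commutes with $g$ or overwrites $g$. So we
can move $g$ later until it is absorbed by one of them or by $f$. This
deletes $g$ without changing $f\circ w$, and we repeat.
\end{proof}

\begin{theorem}
\label{theorem-lock-free}
For any number of processes, every interfering read-modify-write object
with countably many operations has a lock-free linearizable
implementation from registers and test-and-set bits.
\end{theorem}
\begin{proof}
Consider the insertion of $x$ into $U$, and call it successful if $x$ is
live in $U\cup\{x\}$. If it is not successful, then induction along the
beats relation shows that the set of live attempts is unchanged, so
$\state(U\cup\{x\})=\state(U)$.

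Suppose that it is successful. Any attempt $y\in U$ that becomes live or
ceases to be live is beaten either by $x$ or by another attempt whose
status changes. By acyclicity and transitivity, $f_x$ overwrites $f_y$.
List the live attempts in order of insertion, so that $x$ comes last.
Apart from $x$, the lists before and after the insertion differ only in
factors that $f_x$ overwrites. Lemma~\ref{lemma-delete} then gives
$\state(U\cup\{x\})=f_x(\state(U))$. So linearizing each operation at its
successful insertion gives a legal sequential execution whose value is
always $\state(S)$.

Now suppose that only finitely many operations complete in some infinite
execution. Then there are only finitely many successful insertions, and
after they have all occurred the set of live attempts never changes.
Some process reads $S$ after this point and inserts an attempt $x$. Every
live attempt precedes $x$, so none of them beats $x$. This insertion is
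therefore successful, a contradiction.
\end{proof}

In a wait-free protocol for a decision task, each process performs only
finitely many operations, so the protocol remains wait-free when its
objects are replaced by lock-free implementations. The objects of
Theorem~\ref{theorem-lock-free} therefore solve no task that cannot be
solved with registers and test-and-set bits.

\section{Conclusion}
\label{section-conclusion}

A finite interfering object that supports $\Swap$ either has a
constant-step implementation from test-and-set bits and max registers or
has no deterministic wait-free implementation from them at all. Both
cases occur on a single bit. The completeness theorem of Afek,
Weisberger, and Weisman extends to mixtures of commuting and overwriting
operations if we ask for lock-freedom, and fails if we ask for
wait-freedom.

Our classification does not cover objects without $\Swap$. We do not
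know, for example, whether a bit with only test-and-set and test-and-flip
is in Common2. Nor does it cover conditional swaps that are not nested,
which can arise when the choice between commuting and overwriting depends
on the value. It would also be interesting to know whether three-process
consensus suffices to implement every interfering object for any number
of processes, and whether the cost of $k$-valued $\Swap$ can be made
polynomial in $k$ while remaining independent of the number of processes.

\end{document}
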